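# Value sets and the cost of closing the gap in higher-order symmetric duality for multiobjective fractional programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong duality theorems for higher-order symmetric dual programs usually conclude that the extra variables vanish. We ask what these variables gain in Gao Ying's pair with $k$ fractional objectives and a fixed weight vector. We assume that the numerators are strongly convex-concave, and that the denominators are concave-convex and positive on the nonnegative orthant. The zero set of the value of a parametric game then separates primal from dual values. If the higher-order terms are Taylor remainders and both variables have dimension at least $2k$, the pair attains every positive vector off this set whose saddle point has positive numerators. The bound $2k$ is sharp for $k\geqq2$. In these dimensions, on a class of smooth and uniformly conditioned data, the pair reaches a gap $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations. For $k\geqq3$ and equal weights, every deterministic method for the first-order pair needs at least a constant times $\varepsilon^{-(k-2)/4}$ evaluations in the worst case.

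**Mathematics Subject Classification (2020)** 90C29; 90C32; 90C46; 90C60.

**Keywords:** Higher-order symmetric duality, multiobjective fractional programming, duality gap, oracle complexity.

## Introduction

Symmetric dual programs go back to Dorn [1] and Dantzig et al. [2], and the form of the constraints used here is due to Mond and Weir [3]. Chandra et al. [4] treated one ratio. Weir [5] and Yang et al. [6] treated several ratios, the latter with nondifferentiable terms. Second- and higher-order duals originate with Mangasarian [7] and Mond [8]. Yang et al. [9] and Chen [10] studied multiobjective symmetric pairs of these kinds. Gao Ying [11] placed higher-order terms in both numerators and denominators, with one extra vector $p_i$ for each objective. Versions over cones and variational versions appear in [12,13].

The usual reason given for higher-order duals is computational: they can give tighter bounds (see, for example, [14]). Yet the strong duality theorem of [11], like its predecessors, concludes that $p=0$, so the solution it produces already belongs to the first-order pair. We know of no earlier description of the values that the higher-order pair adds, and no earlier proof that it lowers the cost of closing the gap.

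In this paper, we give both, for a fixed weight vector and under assumptions (A1) and (A2) below. Weak duality confines primal and dual values to opposite sides of a frontier (Theorem 3.1). In the region where numerators are positive, Taylor remainders fill both sides once the dimensions reach a threshold of at most $2k$ (Theorem 3.2). This threshold is sharp for $k\geqq2$ (Theorem 3.3). The first-order pair may touch the frontier at just one point (Theorem 3.4 and Example 3.1). For at least three equally weighted objectives, the deterministic evaluation costs of the two pairs are exponentially separated (Theorem 3.5).

The parametric function we use is Dinkelbach's [15]. The sets we obtain resemble the images of Jahn's scalarized dual [16], and images of first-order vector duals are compared in [17]. Our lower bound rests on the fixed point bounds of Hirsch et al. [18] and Chen and Deng [19]. Embedding fixed point problems in smooth functions is a known technique for nonconvex-nonconcave min-max problems [20,21]. Here every parametric game is strongly convex-concave.

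## Preliminaries

For vectors, $x\leqq y$ and $x<y$ are coordinatewise, and $x\le y$ means $x\leqq y$ and $x\ne y$. We write $e$ for a vector of ones and $|\cdot|$ for the Euclidean norm. For a nonempty compact convex set $C$, let $s(x|C)=\max\{x^Tz:z\in C\}$. The maximizers are the subgradients of $s(\cdot|C)$ at $x$.

Fix $\lambda\in R^k$ with $\lambda>0$ and $\lambda^Te=1$. For $i=1,\dots,k$, let $f_i,g_i:R^n\times R^m\to R$ be of class $C^3$, and let $C_i,E_i\subset R^n$ and $D_i,F_i\subset R^m$ be nonempty compact convex sets. Put
$$N_i(x,y)=f_i(x,y)+s(x|C_i)-s(y|D_i),\qquad \Gamma_i(x,y)=g_i(x,y)-s(x|E_i)+s(y|F_i).$$
The following assumptions hold throughout.

**(A1)** For some $\mu>0$ and all $x,y,i$, the functions $f_i(\cdot,y)$ and $-f_i(x,\cdot)$ are $\mu$-strongly convex, and $-g_i(\cdot,y)$ and $g_i(x,\cdot)$ are convex.

**(A2)** $\Gamma_i>0$ on $R^n_+\times R^m_+$ for all $i$.

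For $S\in R^k_+$, the function
$$K_S=\sum_{i=1}^k\lambda_i(N_i-S_i\Gamma_i)$$
is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It therefore has a unique saddle point $(x_S,y_S)$ on $R^n_+\times R^m_+$. With $V(S)=K_S(x_S,y_S)$, we have for $x,y\geqq0$
$$K_S(x_S,y)+\tfrac\mu2|y-y_S|^2\leqq V(S)\leqq K_S(x,y_S)-\tfrac\mu2|x-x_S|^2.\tag{1}$$

**Lemma 2.1.** The saddle point and $V$ are continuous in $S$, and
$$V(S)-V(S')\geqq\sum_i\lambda_i(S_i'-S_i)\Gamma_i(x_S,y_{S'}).\tag{2}$$
In particular, $S\le S'$ implies $V(S)>V(S')$.

**Proof.** The convex function $(x,y)\mapsto K_{S'}(x,y_S)-K_{S'}(x_S,y)$ vanishes at $(x_S,y_S)$ and is nonpositive at $(x_{S'},y_{S'})$. Fix $\delta>0$. For $S'$ near $S$, (1) shows that it is positive at all points of the orthant at distance $\delta$ from $(x_S,y_S)$. By convexity, the two saddle points are less than $\delta$ apart. Inequality (2) follows from $V(S)\geqq K_S(x_S,y_{S'})$ and $V(S')\leqq K_{S'}(x_S,y_{S'})$. □

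**Definition 2.1.** The *frontier* and the *positive region* are
$$\mathcal Z=\{S\geqq0:V(S)=0\},\qquad \Omega=\{S>0:N_i(x_S,y_S)>0\text{ for all }i\}.$$
By Lemma 2.1, $\Omega$ is open.

**Definition 2.2.** For $v\geqq0$, let $\alpha=\alpha(v,y)>0$, and let $F_{v,y}$ be a sublinear functional with
$$F_{v,y}(b)+b^Ty\geqq0\quad\text{for all }b\geqq0.\tag{3}$$
A differentiable function $\phi$ is *higher-order $(F,\alpha)$-convex at $y$ with respect to $h$* if, for all $v\geqq0$ and all $p$,
$$\phi(v)-\phi(y)\geqq \alpha F_{v,y}\big(\nabla\phi(y)+\nabla_ph(y,p)\big)+h(y,p)-p^T\nabla_ph(y,p).$$
This follows from the $(F,\alpha,\rho,d)$-convexity of [11] whenever $\rho\geqq0$.

**Example 2.1.** The *Taylor remainder* of $\phi$ is $h(y,p)=\phi(y+p)-\phi(y)-p^T\nabla\phi(y)$. With $\eta=y+p$,
$$\nabla\phi(y)+\nabla_ph=\nabla\phi(\eta),\qquad \phi(y)+h-p^T\nabla_ph=\phi(\eta)+(y-\eta)^T\nabla\phi(\eta).\tag{4}$$
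So every convex $\phi$ satisfies Definition 2.2 with this $h$, with $\alpha=1$ and $F_{v,y}(b)=(v-y)^Tb$. For quadratic $\phi$, the remainder is the usual second-order term $\frac12p^T\nabla^2\phi\,p$.

**Lemma 2.2** (Chen and Deng [19]). For each $\nu\geqq2$ there are $L,c>0$ with the following property for all small $\delta>0$. Suppose a deterministic algorithm finds a point $\xi$ with $\|\phi(\xi)-\xi\|_\infty\leqq\delta$ for every map $\phi:[0,1]^\nu\to[0,1]^\nu$ that is $L$-Lipschitz in the maximum norm. Then it needs at least $c\,\delta^{-(\nu-1)}$ evaluations of $\phi$ in the worst case.

## Values and cost of higher-order symmetric duality

The pair of [11] depends on functions $H_i,G_i$ of $(x,y,p_i)$ and $\Phi_i,\Psi_i$ of $(u,v,q_i)$, which we call *kernels*. Here $p_i\in R^m$ and $q_i\in R^n$.

**(MFP)** Minimize $S=(S_1,\dots,S_k)^T$ subject to $a\leqq0$, $y^Ta\geqq0$, $x\geqq0$, $z_i\in D_i$, $r_i\in F_i$, where
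$$S_i=\frac{f_i(x,y)+s(x|C_i)-y^Tz_i+H_i-p_i^T\nabla_{p_i}H_i}{g_i(x,y)-s(x|E_i)+y^Tr_i+G_i-p_i^T\nabla_{p_i}G_i},$$
$$a=\sum_i\lambda_i\big[\nabla_yf_i(x,y)-z_i+\nabla_{p_i}H_i-S_i(\nabla_yg_i(x,y)+r_i+\nabla_{p_i}G_i)\big].$$

**(MFD)** Maximize $W=(W_1,\dots,W_k)^T$ subject to $a'\geqq0$, $u^Ta'\leqq0$, $v\geqq0$, $w_i\in C_i$, $t_i\in E_i$, where
$$W_i=\frac{f_i(u,v)-s(v|D_i)+u^Tw_i+\Phi_i-q_i^T\nabla_{q_i}\Phi_i}{g_i(u,v)+s(v|F_i)-u^Tt_i+\Psi_i-q_i^T\nabla_{q_i}\Psi_i},$$
$$a'=\sum_i\lambda_i\big[\nabla_xf_i(u,v)+w_i+\nabla_{q_i}\Phi_i-W_i(\nabla_xg_i(u,v)-t_i+\nabla_{q_i}\Psi_i)\big].$$

Three conventions differ from [11]. First, $\lambda$ is fixed, since weak duality compares only points with the same $\lambda$. Second, we impose $x\geqq0$ and $v\geqq0$, which is what (3) requires for ordinary convexity. Third, nonnegativity of the displayed numerators and positivity of the displayed denominators are constraints, whereas [11] assumes them. A feasible point is *efficient* if no feasible point of the same program has a better value in the order $\le$.

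Call the kernels *admissible* if both of the following hold.

- At each feasible point of (MFP), the functions $-f_i(x,\cdot)+(\cdot)^Tz_i$ and $g_i(x,\cdot)+(\cdot)^Tr_i$ satisfy Definition 2.2 at $y$, with respect to $-H_i$ and $G_i$ and with a common $(F,\alpha)$.
- At each feasible point of (MFD), the same holds at $u$ for $f_i(\cdot,v)+(\cdot)^Tw_i$ and $-g_i(\cdot,v)+(\cdot)^Tt_i$, with respect to $\Phi_i$ and $-\Psi_i$.

In the *Taylor pair*, $H_i,G_i$ are the Taylor remainders of $f_i(x,\cdot),g_i(x,\cdot)$, and $\Phi_i,\Psi_i$ are those of $f_i(\cdot,v),g_i(\cdot,v)$. These kernels are admissible by Example 2.1. Let $\mathcal P$ and $\mathcal D$ be the sets of primal and dual values of this pair. Setting $p=q=0$ gives the *first-order pair*, with value sets $\mathcal P_1$ and $\mathcal D_1$.

Given $x\geqq0$, $S\geqq0$, $z_i\in D_i$, $r_i\in F_i$ and $\eta_i\in R^m$, define the affine functions
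$$\begin{aligned}\ell_i(v)&=f_i(x,\eta_i)+(v-\eta_i)^T\nabla_yf_i(x,\eta_i)+s(x|C_i)-v^Tz_i,\\ \gamma_i(v)&=g_i(x,\eta_i)+(v-\eta_i)^T\nabla_yg_i(x,\eta_i)-s(x|E_i)+v^Tr_i,\end{aligned}$$
and put $\Lambda=\sum_i\lambda_i(\ell_i-S_i\gamma_i)$.

**Lemma 3.1.** The point $(x,y,z,r,p)$ with $p_i=\eta_i-y$ is feasible for the Taylor primal with value $S$ if and only if
$$\ell_i(y)=S_i\gamma_i(y),\qquad\gamma_i(y)>0\qquad(i=1,\dots,k),\tag{5}$$
$$\nabla\Lambda\leqq0,\qquad\Lambda(0)\leqq0.\tag{6}$$
In that case
$$\frac\mu2\Big(|x-x_S|^2+\sum_i\lambda_i|\eta_i-y_S|^2\Big)\leqq-V(S).\tag{7}$$

**Proof.** By (4), the $i$th numerator is $\ell_i(y)$, the $i$th denominator is $\gamma_i(y)$, and $a=\nabla\Lambda$. Under (5) we have $\Lambda(y)=0$, so $y^Ta=-\Lambda(0)$. This proves the equivalence. By (A1),
$$K_S(x,y_S)\leqq\Lambda(y_S)-\frac\mu2\sum_i\lambda_i|\eta_i-y_S|^2,$$
and $\Lambda(y_S)\leqq0$ by (6). Now (1) gives (7). □

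For the dual, the tangent planes are taken in the first variable at $u+q_i$. The inequalities in (6) are reversed, and the right side of (7) becomes $V(W)$. We give the primal half of each proof. The dual half follows by these substitutions, with convexity and concavity interchanged.

The first theorem is essentially the weak duality argument of [11].

**Theorem 3.1** (*Bound for all kernels*). For any admissible kernels, every primal value satisfies $V(S)\leqq0$ and every dual value satisfies $V(W)\geqq0$. A feasible point with value in $\mathcal Z$ is efficient.

**Proof.** Let $v\geqq0$. Multiply the two convexity inequalities of index $i$ by $\lambda_i$ and $\lambda_iS_i$, and add them over $i$. Sublinearity, the definition of $S_i$ and (3) give
$$-\sum_i\lambda_i\big[f_i(x,v)+s(x|C_i)-v^Tz_i-S_i(g_i(x,v)-s(x|E_i)+v^Tr_i)\big]\geqq\alpha F_{v,y}(-a)\geqq\alpha\,y^Ta\geqq0.$$
The left side is at most $-K_S(x,v)$. Taking $v=y_S$ gives $V(S)\leqq K_S(x,y_S)\leqq0$. Efficiency follows from Lemma 2.1. □

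Let $\kappa$ be the largest dimension of $\operatorname{span}\{\nabla_yg_i(x,y)+r_i:1\leqq i\leqq k\}$ over all $x,y$ and $r_i\in F_i$. Define $\kappa'$ in the same way from the vectors $\nabla_xg_i(x,y)-t_i$ with $t_i\in E_i$. Both numbers are at most $k$.

**Theorem 3.2** (*Exactness*). If $m\geqq k+\kappa$, then every $S\in\Omega$ with $V(S)<0$ belongs to $\mathcal P$. If $n\geqq k+\kappa'$, then every $W\in\Omega$ with $V(W)>0$ belongs to $\mathcal D$. When both conditions hold, and in particular when $m,n\geqq2k$,
$$\Omega\cap\operatorname{cl}\mathcal P=\{S\in\Omega:V(S)\leqq0\},\qquad \Omega\cap\operatorname{cl}\mathcal D=\{W\in\Omega:V(W)\geqq0\}.$$
In that case no admissible kernels give a primal value in $\Omega\setminus\operatorname{cl}\mathcal P$ or a dual value in $\Omega\setminus\operatorname{cl}\mathcal D$.

**Proof.** *Step 1: making (6) strict.* Put $x=x_S$, and let $\eta$ maximize $K_S(x,v)+\delta e^Tv$ over $v\geqq0$. (For the dual, minimize $K_W(\cdot,y_W)-\delta e^T(\cdot)$.) Take all $\eta_i=\eta$. The optimality conditions provide subgradients $z_i$ of $s(\cdot|D_i)$ and $r_i$ of $s(\cdot|F_i)$ at $\eta$ such that $\nabla\Lambda+\delta e\leqq0$ and $\eta^T(\nabla\Lambda+\delta e)=0$. Hence $\ell_i(\eta)=N_i(x,\eta)$, $\gamma_i(\eta)=\Gamma_i(x,\eta)$ and
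$$\nabla\Lambda\leqq-\delta e,\qquad\Lambda(0)=K_S(x,\eta)+\delta e^T\eta.\tag{8}$$
By strong concavity, $\eta\to y_S$ as $\delta\downarrow0$. Fix $\delta>0$ so small that $\Lambda(0)<0$ and all $\ell_i(\eta)>0$. Then (6) survives small independent changes of $\eta_1,\dots,\eta_k$.

*Step 2: moving $y$ alone.* The subspace $U=\{d:d^T\nabla\gamma_i=0\text{ for all }i\}$ has dimension at least $m-\kappa\geqq k$. So the linear map
$$U\to R^k,\qquad d\mapsto(d^T\nabla\ell_1,\dots,d^T\nabla\ell_k),$$
is onto or has a nonzero kernel. If it is onto, choose $d\in U$ with $\ell_i(\eta+d)=S_i\gamma_i(\eta)$ for all $i$. Then $y=\eta+d$ satisfies (5), so $S\in\mathcal P$.

*Step 3: moving the tangency points.* Otherwise, let $d$ be a unit vector in the kernel, and put
$$\begin{aligned}A_i(\tau)&=f_i(x,\eta+\tau d)+s(x|C_i)-(\eta+\tau d)^Tz_i,\\ B_i(\tau)&=g_i(x,\eta+\tau d)-s(x|E_i)+(\eta+\tau d)^Tr_i.\end{aligned}$$
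Then $A_i$ is $\mu$-strongly concave, $B_i$ is convex, and $A_i'(0)=B_i'(0)=0$. Choose $\theta>0$ so that $A_i,B_i>0$ on $[-\theta,\theta]$, and so that (6) holds whenever $\eta_i=\eta+\tau_id$ with all $|\tau_i|\leqq\theta$. For such $\eta_i$, and for $y=\eta+\tau_0d$ with $\tau_0>\theta$,
$$\ell_i(y)=A_i(\tau_i)+(\tau_0-\tau_i)A_i'(\tau_i),\qquad\gamma_i(y)=B_i(\tau_i)+(\tau_0-\tau_i)B_i'(\tau_i).$$
Since $A_i'(\tau_i)B_i'(\tau_i)\leqq0$, one of these two derivatives is nonnegative. Therefore
$$\ell_i(y)\geqq A_i(\tau_i)>0\quad\text{or}\quad\gamma_i(y)\geqq B_i(\tau_i)>0.\tag{9}$$

Let $\chi_i=A_i-S_iB_i$. Then $\ell_i(y)-S_i\gamma_i(y)=\Delta_i(\tau_i)$, where
$$\Delta_i(\tau)=\chi_i(\tau)+(\tau_0-\tau)\chi_i'(\tau).$$
We have $\chi_i'(-\theta)\geqq\mu\theta$ and $\chi_i'(\theta)\leqq-\mu\theta$. Choose $\tau_0$ with
$$(\tau_0-\theta)\mu\theta>\max_i|\chi_i(\pm\theta)|.\tag{10}$$
Then $\Delta_i(-\theta)>0>\Delta_i(\theta)$, so each $\Delta_i$ has a zero $\tau_i\in(-\theta,\theta)$. At these zeros $\ell_i(y)=S_i\gamma_i(y)$. Since $S_i>0$, (9) makes both sides positive. Thus (5) and (6) hold, and $S\in\mathcal P$.

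Finally, if $S\in\Omega\cap\mathcal Z$, then $S+\delta e\in\Omega$ and $V(S+\delta e)<0$ for small $\delta>0$. The remaining assertions now follow from Theorem 3.1 and the continuity of $V$. □

**Theorem 3.3** (*Sharpness*). Let $k\geqq2$, $0\leqq\kappa\leqq k$, $\max\{1,\kappa\}\leqq m<k+\kappa$, $n\geqq1$ and $\lambda=e/k$. There are quadratic $f_i$ and affine $g_i$ that satisfy (A1) and (A2) without support terms, have this value of $\kappa$, and for which a nonempty relatively open part of $\Omega\cap\mathcal Z$ is disjoint from $\operatorname{cl}\mathcal P$.

**Proof.** Read $y_j$ as $0$ for $j>m$. Put $Q=\kappa+1+\frac12|x|^2-\frac12|y|^2$ and
$$f_1=Q+\sum_{j\leqq\kappa}y_j,\qquad f_2=Q-\sum_{j\leqq\kappa}y_j-y_{\kappa+1},\qquad f_i=Q-y_{\kappa+i-1}\quad(i\geqq3).$$
Let $g_i=1+y_i$ for $i\leqq\kappa$ and $g_i=1$ otherwise. Every $K_S$ has the saddle point $(0,0)$. Hence $V(S)=\kappa+1-e^TS/k$ and $\Omega=\{S>0\}$. The set of $S\in\Omega\cap\mathcal Z$ with $S_1<1$ is nonempty and relatively open.

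Suppose such an $S$ is the limit of the values of a sequence of feasible points. By (7), $x$ and all $\eta_i$ tend to $0$ along this sequence. So $\ell_i$ converges coefficientwise to the affine part of $f_i(0,\cdot)$, while $\gamma_i=g_i$. Along a subsequence, $(1,y)/|(1,y)|$ converges to a unit vector $(d_0,d)$ with $d_0\geqq0$.

Put $\beta_i=d_0+d_i$ for $i\leqq\kappa$ and $\beta_i=d_0$ otherwise. Dividing (5) by $|(1,y)|$ and passing to the limit gives $\beta_i\geqq0$ and, for $i=1$,
$$d_0+\sum_{j\leqq\kappa}\beta_j=S_1\beta_1.$$
The terms on the left are nonnegative, one of them is $\beta_1$, and $S_1<1$. So they all vanish, and $d_0=d_1=\dots=d_\kappa=0$. The limiting equation of index $i\geqq2$ now gives $d_{\kappa+i-1}=0$. Since $m\leqq\kappa+k-1$, we get $(d_0,d)=0$, a contradiction. □

**Theorem 3.4** (*First-order contact*). For $S\in\mathcal Z$, the following are equivalent:

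(a) $S\in\operatorname{cl}\mathcal P_1\cup\operatorname{cl}\mathcal D_1$;

(b) $N_i(x_S,y_S)=S_i\Gamma_i(x_S,y_S)$ for all $i$;

(c) $S\in\mathcal P_1\cap\mathcal D_1$.

**Proof.** Take first-order primal points whose values tend to $S$. By (7) with $\eta_i=y$ and by Lemma 2.1, $(x,y)\to(x_S,y_S)$. At each of these points $N_i(x,y)$ is at most the $i$th numerator, and $\Gamma_i(x,y)$ is at least the $i$th denominator. In the limit, $N_i(x_S,y_S)-S_i\Gamma_i(x_S,y_S)\leqq0$. The $\lambda$-weighted sum of these numbers is $V(S)=0$, so (a) implies (b).

Under (b), use (8) with $\delta=0$ and $x=x_S$, $y=\eta_i=y_S$. Then (5) and (6) hold, which with the dual half gives (c). Clearly (c) implies (a). □

**Example 3.1.** Let $k=2$, $n=m=1$, $\lambda=e/2$ and $g_i=1$, with no support terms, and let
$$f_{1,2}(x,y)=2+\tfrac12(x-1)^2-\tfrac12(y-1)^2\pm(x+y-2).$$
The saddle point is always $(1,1)$, and $\mathcal Z=\{(2+\tau,2-\tau):|\tau|\leqq2\}$. The first-order pair approaches $\mathcal Z$ only at $(2,2)$. In the Taylor pair, the choice $x=v=1$, $y=u=1+\tau$, $p_i=q_i=-\tau$ is feasible, and gives both programs the value $(2+\tau,2-\tau)$. So the whole frontier consists of common efficient values.

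We turn to the cost of closing the gap. For fixed $k,n,m,\lambda$ and $M\geqq1$, let $\mathcal F(M)$ be the class of data without support terms such that:

- (A1) holds with $\mu=1/M$, and $g_i\geqq1/M$ on $R^n_+\times R^m_+$;
- the values and gradients of $f_i,g_i$ at the origin, and their Hessians everywhere, have norm at most $M$;
- $V(\sigma^*e)=0$ for some $\sigma^*\in[1/M,M]$, and all $f_i\geqq1/M$ at the saddle point of $K_{\sigma^*e}$.

A *query* returns the values and derivatives of all $f_i,g_i$ at one point. Only queries are counted, and real arithmetic is exact. An *$\varepsilon$-certificate* is a pair of exactly feasible points, one primal and one dual, with $\|S-W\|_\infty\leqq\varepsilon$.

**Theorem 3.5** (*Exponential separation*). Let $m,n\geqq2k$, and let $\varepsilon>0$ be small.

(a) A deterministic algorithm finds an $\varepsilon$-certificate of the Taylor pair for all data in $\mathcal F(M)$ with at most $C\log(1/\varepsilon)$ queries. It uses only values and gradients.

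(b) Let $k\geqq3$ and $\lambda=e/k$, and let $M$ be large enough in terms of $k,n,m$. Every deterministic algorithm that finds an $\varepsilon$-certificate of the first-order pair on $\mathcal F(M)$ needs at least $c\,\varepsilon^{-(k-2)/4}$ queries in the worst case. This holds even for $C^\infty$ data that have a first-order $0$-certificate, with derivatives of all orders supplied.

Here and in the proof, $c$ and $C$ denote positive constants depending only on $k,n,m,M$.

**Proof of (a).** *Locating $\sigma^*$.* For $\sigma\in[0,M+1]$, the field $(\nabla_xK_{\sigma e},-\nabla_yK_{\sigma e})$ is $\mu$-strongly monotone and $C$-Lipschitz. A short step against this field, followed by projection onto the orthant, is therefore a contraction $T_\sigma$ with a constant factor $\varrho<1$. It costs one query, and its fixed point is the saddle point $\zeta_\sigma$.

Strong monotonicity gives $|\zeta_\sigma|\leqq C$ and $|\zeta_\sigma-\zeta_{\sigma'}|\leqq C|\sigma-\sigma'|$. By (2), applied in both directions, the difference quotients of $\sigma\mapsto V(\sigma e)$ lie in $[-C_0,-1/M]$ for a constant $C_0$. So $\sigma\mapsto\sigma+V(\sigma e)/C_0$ is a contraction that fixes $\sigma^*$.

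Start from $\zeta^0=0$ and $\sigma_0=0$. Let $\zeta^{j+1}$ be the result of applying $T_{\sigma_j}$ to $\zeta^j$ a fixed number $J$ of times. Let $\sigma_{j+1}$ be the projection of $\sigma_j+K_{\sigma_je}(\zeta^{j+1})/C_0$ onto $[0,M]$. If $\varrho^J\leqq\frac12$, then $|\zeta^j|\leqq C$ for all $j$. The errors $\alpha_j=|\sigma_j-\sigma^*|$ and $\beta_j=|\zeta^j-\zeta_{\sigma_j}|$ satisfy
$$\alpha_{j+1}\leqq(1-c)\alpha_j+C\varrho^J\beta_j,\qquad \beta_{j+1}\leqq\varrho^J\beta_j+C(\alpha_j+\alpha_{j+1})\leqq C\alpha_j+C\varrho^J\beta_j,$$
with constants independent of $J$. As $J\to\infty$, the matrix of this recursion tends to one with eigenvalues $1-c$ and $0$. So a large constant $J$ gives geometric convergence. After $O(\log(1/\varepsilon))$ queries we have $\hat\sigma$ with $|\hat\sigma-\sigma^*|\leqq\varepsilon/8$.

*Securing (6).* Put $\sigma=\hat\sigma+\varepsilon/4$ and $S=\sigma e$. Then $V(S)\leqq-\varepsilon/(8M)$ and $f_i(\zeta_\sigma)\geqq c$. Let $\delta=c_1\varepsilon$ and $\theta=c_2\delta$, where the small constants $c_1,c_2$ are chosen in this order. The saddle point $\zeta$ of $K_S+\delta e^Ty$ is within $C\delta$ of $\zeta_\sigma$. At $\zeta$, the computation in (8) gives
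$$\nabla\Lambda\leqq-\delta e,\qquad\Lambda(0)\leqq V(S)+C\delta\leqq-\delta.$$
The corresponding contraction finds $(x,\eta)\geqq0$ within $\theta$ of $\zeta$ in $O(\log(1/\varepsilon))$ queries.

On the bounded region concerned, the coefficients of $\Lambda$ are $C$-Lipschitz in $(x,\eta_1,\dots,\eta_k,S)$. Hence (6) holds at this $x$ for all $\eta_i$ with $|\eta_i-\eta|\leqq\theta$, and it still holds if $S$ is replaced by any $S'$ with $\|S'-S\|_\infty\leqq\theta$. For these $\eta_i$ we also have $f_i(x,\eta_i)\geqq c$ and $g_i(x,\eta_i)\geqq c$.

*Securing (5).* Apply Steps 2 and 3 of the proof of Theorem 3.2 at $(x,\eta)$. They do not use the optimality of $\eta$. Step 2 takes one query and, if it applies, gives the value $S$ exactly.

In Step 3, $\tau_0=C/\theta$ satisfies (10), and $|\Delta_i'(\tau)|=|(\tau_0-\tau)\chi_i''(\tau)|\leqq C/\theta$. Each evaluation of $\Delta_i$ is one query. For any constant $c_3>0$, bisection finds $\tau_i$ with $|\Delta_i(\tau_i)|\leqq c_3\theta$ in $O(\log(1/\varepsilon))$ queries. By (9), one of $\ell_i(y),\gamma_i(y)$ is at least $c$. Since $c\leqq\sigma\leqq C$ and $\Delta_i(\tau_i)$ is small, both are bounded below by a positive constant. For small $c_3$, the ratios $S_i'=\ell_i(y)/\gamma_i(y)$ are then within $\theta$ of $\sigma$.

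By Lemma 3.1, in either case we have a feasible point whose value is within $3\varepsilon/8+\theta\leqq\varepsilon/2$ of $\sigma^*e$ in the maximum norm. The dual construction, started from $\hat\sigma-\varepsilon/4$, completes the certificate.

**Proof of (b).** *The data.* Let $\nu=k-1$ and $h=\varepsilon^{1/4}\leqq1$, and let $\phi$ be any map as in Lemma 2.2. Let $\pi$ be the projection of $R^\nu$ onto $[0,1]^\nu$. Fix a $C^\infty$ function $\omega\geqq0$, compactly supported in $(-1,1)^\nu$, whose integer translates sum to $1$. Put
$$\phi_h(\xi)=\sum_{j\in\mathbb Z^\nu}\omega(\xi/h-j)\,\phi(\pi(hj)).$$
This map takes values in $[0,1]^\nu$. Near any $\xi$ it depends on at most $2^\nu$ values of $\phi$, each within $Lh$ of $\phi(\pi(\xi))$. Subtracting that constant vector from the coefficients shows that
$$\|\phi_h-\phi\circ\pi\|_\infty\leqq Lh,\qquad\|D\phi_h\|\leqq C,\qquad\|D^2\phi_h\|\leqq C/h,$$
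where $C$ depends only on $k$.

Write $x'=(x_1,\dots,x_\nu)$, and define
$$(\psi_1,\dots,\psi_\nu)(x)=c_0h\,(\phi_h(x')-x'),\qquad\psi_k=-(\psi_1+\dots+\psi_\nu).$$
Here $c_0\in(0,1]$ depends only on $k$ and makes every $\|\nabla^2\psi_i\|\leqq1/(2k)$. Put
$$Q=k+2+\frac1{2k}\big(|x|^2-|y-(k+1)e|^2\big),$$
$$f_i=Q+(k+2)\Big(x_i-\frac1k\sum_{j\leqq k}x_j\Big)+\psi_i(x),\qquad g_i=1+x_i+y_i.$$
These data satisfy (A1) with $\mu=1/(2k)$, and $K_S=Q-\frac1k\sum_iS_ig_i$. For $0\leqq S\leqq(k+1)e$, the saddle point is $x_S=(S,0)$, $y_S=(k+1)e-(S,0)$. At this point $Q=g_i=k+2$, so
$$V(S)=(k+2)(1-e^TS/k),\qquad(f_i-S_ig_i)(x_S,y_S)=V(S)+\psi_i(x_S).\tag{11}$$
Thus $\sigma^*=1$, and $f_i(x_e,y_e)\geqq k+2-\nu=3$. The data lie in $\mathcal F(M)$ for an $M$ independent of $\phi$ and $h$.

By Brouwer's theorem, $\phi_h$ has a fixed point $\xi\in[0,1]^\nu$. By (11) and Theorem 3.4, the vector $(\xi,k-e^T\xi)$ lies in $\mathcal P_1\cap\mathcal D_1$. So a first-order $0$-certificate exists.

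*Decoding a certificate.* Take a first-order $\varepsilon$-certificate, with primal point $(x,y)$ and values $S,W$. Let $W_i'=\min\{W_i,k+1\}$. Then $V(W')\geqq V(W)\geqq0$, so $e^TW'\leqq k$ by (11), and hence $W'=W$. It follows that $0\leqq S\leqq(k+1)e$ and $-(k+2)\varepsilon\leqq V(S)\leqq0$.

By (7) with $\eta_i=y$, the point $(x,y)$ is within $C\sqrt\varepsilon$ of $(x_S,y_S)$. Since $f_i(x,y)=S_ig_i(x,y)$, (11) gives $|\psi_i(x_S)|\leqq C\sqrt\varepsilon$, and therefore $|\psi_i(x)|\leqq C\sqrt\varepsilon=Ch^2$. So $\|\phi_h(x')-x'\|_\infty\leqq Ch$. The point $\xi=\pi(x')$ then satisfies
$$\|\phi(\xi)-\xi\|_\infty\leqq\|\phi(\xi)-x'\|_\infty\leqq Ch.$$
Each query can be answered with at most $2^\nu$ evaluations of $\phi$. By Lemma 2.2, the worst-case number of queries is at least $c\,h^{-(\nu-1)}=c\,\varepsilon^{-(k-2)/4}$. □

**Remark 3.1.** (1) If $g_i=1$, $E_i=\{0\}$ and $F_i=\{0\}$, then $\kappa=\kappa'=0$ and the sharp threshold is $k$. Up to our sign conventions, the programs are then those of Chen [10] with Taylor kernels. For quadratic $f_i$, they are the second-order programs of Yang et al. [9].

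(2) Theorem 3.2 needs a separate $p_i$ for each objective. If all objectives coincide and there are no support terms, a common $p$ gives only values with $S_1=\dots=S_k$, in every dimension.

(3) Example 3.1 does not contradict the conclusion $p=0$ of [11, Theorem 3.2]. Among its other hypotheses, that theorem assumes proper efficiency in a primal where $\lambda$ also varies.

(4) The points constructed in Theorems 3.2 and 3.5(a) may have large $y$ and $p_i$. Their values are valid bounds for the opposite program, but need not equal $(N_i/\Gamma_i)_i$ at any single point. The lower bound concerns prescribed weights and deterministic algorithms, and we do not claim that its exponent is optimal.
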